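# The Price of Ignoring Layer-Specific Diffusion in Undirected Multilayer Networks with Weighted-Cascade Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid propagation model of Chang, Liu and Liu lets each layer of a social network follow either independent cascade (IC) or linear threshold (LT) diffusion. We determine how much this choice can matter on undirected networks in which all edges, including interlayer edges, carry weighted-cascade weights. For $n$ nodes and $k$ seeds, the largest factor by which the layer models can change the spread is $\Theta(g(n,k))$, where $g(n,k)=\min\{n^{4/9}+n^{1/3}\sqrt{k},\ \sqrt n,\ n/k\}$. Thus the gap is $\Theta(n^{4/9})$ for one seed and $\Theta(\sqrt n)$ over all budgets. Seeds that are nearly optimal for a uniform model lose a factor $O(g(n,k))$ under the hybrid model, and two layers attain this loss for every $k\le n^{1/3}$. The upper bound combines a birthday inequality for random walks with a count of paths that survive under IC. The lower bound is an explicit hierarchy of cliques that transmits LT influence and suppresses IC influence wherever the seeds are placed.**

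***Index Terms*—Influence maximization, Multilayer social networks, Model misspecification, Weighted cascade, Random walks**

## I. Introduction

Influence maximization asks for $k$ seed nodes whose expected spread is largest under a given diffusion model [1]. Chang, Liu and Liu [2] argue that one model is too crude for a network made of several platforms. In their *hybrid propagation model*, each layer follows IC or LT, and interlayer edges fire independently. They give a $(1-1/e-\epsilon)$-approximation for the resulting problem, MLIM. Their experiments use weighted-cascade weights, and five of their nine networks are undirected.

**The Model Gap Problem.** How far can an algorithm that knows the layer models improve on one that assumes a uniform model? On directed networks, the two models can differ in spread by a factor $\Omega(n)$ (Example 1). On undirected weighted-cascade networks, the complete graph gives a factor of order $n^{1/6}$ (Example 2). We know of no larger earlier example in this setting, and of no upper bound in terms of $n$ and $k$ beyond the trivial $n/k$. We show that the true order is as follows.

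| Budget | $k\le n^{2/9}$ | $n^{2/9}\le k\le n^{1/3}$ | $n^{1/3}\le k\le n^{1/2}$ | $k\ge n^{1/2}$ |
|---|---|---|---|---|
| Largest spread ratio | $n^{4/9}$ | $n^{1/3}\sqrt k$ | $\sqrt n$ | $n/k$ |

**Challenges and Solutions.** A fixed path transmits influence with the same probability in both models. Under LT, different paths to a node exclude each other, so their probabilities add. Under IC, they can occur together, which wastes influence. An upper bound must control this waste without any assumption on degrees or mixing.

We show that little is wasted on paths that have few steps and a small sum of reciprocal degrees. Longer paths are charged to their prefixes. This charge is expensive only at nodes with very large LT influence, and a birthday inequality shows that such nodes are scarce.

For the lower bound, we use that an LT trajectory survives about $m^{1/2}$ steps in a clique of size $m$, whereas an IC cascade reaches only $O(m^{1/3})$ nodes in expectation. A clique with exit rate $m^{-1/2}$ therefore acts as a filter. A seed placed behind a filter bypasses it, so we stack filters of graded sizes.

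**Contributions.** For undirected networks with weighted-cascade weights, we prove the following.

- Changing the layer models changes the spread of any $k$ seeds by a factor $O(g(n,k))$ (Theorem 1). This is tight for every $k$ (Theorem 2).
- Seeds that are nearly optimal for either uniform model lose a factor $O(g(n,k))$ in MLIM (Corollary 1). This is tight for $k\le n^{1/3}$ (Theorem 3).
- Even exactly optimal IC seeds can lose a factor $\Omega(n^{4/9})$ when $k\le n^{1/3}$ (Theorem 3). This is tight for $k\le n^{2/9}$.

**Roadmap.** Section II discusses earlier work, and Section III sets up the model. Sections IV and V prove the upper and lower bounds. Section VI lists what remains open. Two auxiliary lemmas are proved in the Appendix.

## II. Related Work

**Influence maximization in single-layer networks.** Kempe et al. [1] gave the live-edge descriptions of IC and LT and introduced weighted-cascade weights. The expression of LT spread as a sum over simple paths appears in [3], [4].

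The closest work to ours is by Schoenebeck and Tao [5]. On undirected graphs with these weights, they bound the spread under both models by the number of seeds plus the size of their edge cut. Schoenebeck, Tao and Yu [6] analyze the greedy algorithm for undirected LT networks. These works give no lower bound on IC spread in terms of LT spread. Lemmas 1 and 2(a) below are essentially known from this literature, and we include their short proofs.

**Heterogeneous and uncertain models.** Kuhnle et al. [7] and Chang et al. [2] optimize influence when different layers follow different, known models. He and Kempe [8] seek one seed set that performs well for several candidate influence functions. *Our question is how far apart these functions can be when the graph and weights are fixed and only the layer models vary.*

**Probabilistic tools.** The scale $m^{1/3}$ is classical for critical random graphs; see [9] for martingale proofs. Birthday phenomena for Markov chains are studied in [10]. Our count of isolated meetings of two walks is in the spirit of Lawler [11]. We prove the forms of these facts that we need.

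## III. Preliminaries

A *network* is a simple undirected graph $G=(V,E)$ on $n$ nodes, with $V$ partitioned into layers. As in [2], copies of a user in different layers are different nodes. We write $u\sim v$ for adjacency and $d_v$ for the degree of $v$, counting both intralayer and interlayer edges. Each edge gives two arcs, and arc $(u,v)$ has weight $1/d_v$. Implicit constants are absolute unless stated otherwise.

### A. The Hybrid Propagation Model

An *assignment* $M$ labels each layer IC or LT. We use the live-edge form of the model [1], [2], in which nodes choose their live incoming arcs independently of one another.

- A node $v$ in an IC layer makes each incoming arc live independently with probability $1/d_v$.
- A node $v$ in an LT layer makes at most one intralayer arc live, each with probability $1/d_v$. Each of its interlayer arcs is live independently with probability $1/d_v$.

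A node is *active* if a live path leads to it from the seed set $S$. The expected number of active nodes is $\sigma_M(S)$. This function is monotone and subadditive.

There are two *uniform* models. We write $\sigma_{\rm IC}$ and $\sigma_{\rm LT}$ for the spread when all of $G$ is treated as one IC layer or one LT layer.

### B. Problem Definition

Let ${\rm OPT}_M=\max_{|S|=k}\sigma_M(S)$. A set of $k$ nodes is *$\alpha$-optimal for $M$* if its spread under $M$ is at least $\alpha\,{\rm OPT}_M$. Put

$$g(n,k)=\min\{n^{4/9}+n^{1/3}\sqrt k,\ \sqrt n,\ n/k\}.$$

**Problem 1.** (Model gap). *Determine the largest possible value of $\sigma_M(S)/\sigma_{M'}(S)$ for $|S|=k$. Determine also how large ${\rm OPT}_M/\sigma_M(S)$ can be when $S$ is nearly optimal for a uniform model.*

**Example 1.** *Directed networks have a linear gap. Arrange $n/2$ pairs of nodes in a row, with all four arcs from each pair to the next, each of weight $1/2$. A seed in the first pair has LT spread $n/2$. Under IC, the cascade dies at each step with probability at least $1/16$, so its spread is $O(1)$.*

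**Example 2.** *On the complete graph, one seed has LT spread $\Theta(\sqrt n)$ by the birthday problem. Its IC spread is the expected size of the component of a vertex in a critical random graph, which is $\Theta(n^{1/3})$.*

### C. Problem Analyses

All paths are simple and may consist of a single node. For a path $\gamma=(v_0,\dots,v_t)$ and a function $\varphi$ on $V$, define

$$w(\gamma)=\prod_{i=1}^t \frac1{d_{v_i}},\qquad \varphi(\gamma)=\sum_{i=1}^t\varphi(v_i).$$

In every model, $\gamma$ is live with probability $w(\gamma)$. This is also the probability that a simple random walk from $v_t$ follows $\gamma$ backwards. An *$S$-path* starts in $S$ and has no other node in $S$.

**Lemma 1.** *For every $M$ and $S$,*

$$\sigma_{\rm IC}(S)\le\sigma_M(S)\le\sigma_{\rm LT}(S)=\sum_{S\text{-paths }\gamma}w(\gamma).$$

*Proof.* Every active node is the end of a live $S$-path. Under uniform LT, this path is unique. This gives the equality and the second inequality.

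For the first inequality, switch the nodes from IC to their rule under $M$ one at a time. Fix a target $u$ and the choices of all nodes except the node $v$ being switched. A path enters $v$ at most once. So either $u$ is active whatever $v$ chooses, or $u$ is active exactly when some arc in a certain set of arcs into $v$ is live.

Suppose this set has $i$ intralayer and $j$ interlayer arcs. Switching $v$ to LT changes the probability that none is live from $(1-1/d_v)^{i+j}$ to $(1-i/d_v)(1-1/d_v)^j$, which is no larger. □

Write $a_v=\sigma_{\rm LT}(\{v\})$. Let $R(u)$ be the set of nodes that a random walk from $u$ visits before it first repeats a node. Reversing paths gives

$$a_v=\sum_{u\in V}\Pr[v\in R(u)].\tag{1}$$

For a fixed $S$, let $p_v$ be the probability that $v$ is active under uniform IC.

**Lemma 2.** *Every non-isolated node $v$ satisfies (a) $a_v\le d_v+1$ and (b) $\sum_{u\sim v}p_u\le 3d_vp_v$.*

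*Proof.* (a) Let $X$ be a random walk from $v$. It follows a path $\gamma=(v,v_1,\dots,v_t)$ with probability $w(\gamma)d_{v_t}/d_v$. Hence

$$a_v=1+d_v\sum_{t\ge1}\mathbb E\big[\mathbf 1\{X_0,\dots,X_t\text{ are distinct}\}/d_{X_t}\big].$$

The $t$-th term is the probability that the first repeat is the step $X_{t+1}=X_{t-1}$. These events are disjoint, so the sum is at most $1$.

(b) We may assume $v\notin S$. Let $Z\le d_v$ be the number of neighbors of $v$ that are reached by live paths avoiding $v$. It is independent of the arcs into $v$. By concavity,

$$p_v=\mathbb E[1-(1-1/d_v)^Z]\ge(1-1/e)\,\mathbb EZ/d_v.$$

If $v$ is inactive, it has exactly $Z$ active neighbors. Thus $\sum_{u\sim v}p_u\le\mathbb EZ+d_vp_v\le3d_vp_v$. □

## IV. The Upper Bound

Isolated nodes contribute equally in all models, so we discard them in this section. Put $J=n^{2/3}$.

### A. Nodes with Large LT Influence

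The following birthday inequality holds for every starting node and needs no mixing assumption. It is proved in Appendix A.

**Lemma 3.** *There is a constant $C_0$ with the following property. If all degrees in a set $B$ lie in an interval $[D,2D)$, then $\mathbb E|R(u)\cap B|\le C_0\sqrt{|B|}$ for every $u\in V$.*

Call $v$ a *hub* if $a_v>2J$.

**Lemma 4.** *The sum of $a_v/d_v$ over all hubs is at most $C_0^2J$.*

*Proof.* By Lemma 2(a), hubs have degree at least $J$. For $i\ge0$, let $B_i$ be the set of hubs with degree in $[2^iJ,2^{i+1}J)$, and let $A_i=\sum_{v\in B_i}a_v$. By (1) and Lemma 3,

$$A_i\le C_0n\sqrt{|B_i|}\le C_0n\sqrt{A_i/(2J)}.$$

So $A_i\le C_0^2n^2/(2J)$. The required sum is at most $\sum_iA_i/(2^iJ)\le C_0^2n^2/J^2=C_0^2J$. □

### B. Paths That Survive under IC

Fix $S$ with $|S|=k$, an integer $T\ge1$ and a real number $Q\ge4T^2$. Put $\ell(v)=1/d_v$. A path $\gamma$ is *short* if it has at most $T$ arcs and $\ell(\gamma)\le1/Q$. Subpaths of short paths are short.

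**Lemma 5.** *For any $U\subseteq V$ and $v\in V$, the short paths with at least one arc that start in $U$ and end at $v$ have total weight at most $|U|/Q$.*

*Proof.* Reverse the paths, and let $X$ be a random walk from $v$. From $X_t$, the walk steps into $U$ with probability at most $|U|\,\ell(X_t)$. So the total weight is at most

$$|U|\ \mathbb E\sum_{t\ge0}\ell(X_t)\,\mathbf 1\Big\{\sum_{i=0}^t\ell(X_i)\le1/Q\Big\}\le|U|/Q.\qquad\square$$

For $v\notin S$, let $b(v)$ be the probability under uniform IC that some short $S$-path to $v$ is live. Put $b(v)=0$ on $S$. Lemma 5 gives

$$b(v)\le\min\{p_v,\ k/Q\}.\tag{2}$$

Call an $S$-path $\gamma$ *clean* if it is short and $b(\gamma)\le1/4$. Prefixes of clean paths are clean. Let $W_u$ be the total weight of the clean paths ending at $u$.

**Lemma 6.** *$W_u\le2p_u$ for every $u\in V$.*

*Proof.* For $u\in S$ we have $W_u=p_u=1$. Otherwise, let $\gamma=(v_0,\dots,v_t)$ be a clean path to $u$. Work under uniform IC and condition on $\gamma$ being live. This does not affect the other arcs.

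Suppose that another short $S$-path $\gamma'$ to $u$ is live. Start at the first arc of $\gamma'$ that is not an arc of $\gamma$, and follow $\gamma'$ until it next arrives at a node $v_i$ with $i\ge1$. This segment is short and live, and it uses no arc of $\gamma$. It is either an $S$-path or a path starting in $\{v_1,\dots,v_t\}$.

For a given $i$, a segment of the first kind exists with probability at most $b(v_i)$. By Lemma 5, one of the second kind exists with probability at most $T/Q$. Hence $\gamma'$ exists with conditional probability at most $b(\gamma)+T^2/Q\le1/2$.

So with probability at least $w(\gamma)/2$, the path $\gamma$ is the only live short $S$-path to $u$. These events are disjoint for different $\gamma$, and each makes $u$ active. □

### C. Comparing the Models

**Theorem 1.** (Upper bound). *In every undirected weighted-cascade network on $n$ nodes, every set $S$ of $k\ge1$ seeds satisfies*

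$$\frac{\sigma_{\rm LT}(S)}{\sigma_{\rm IC}(S)}=O\Big(n^{4/9}+\min\big\{\sigma_{\rm IC}(S),\ n^{1/3}\sqrt k\big\}\Big).\tag{3}$$

*Consequently, $\sigma_M(S)=O(g(n,k))\,\sigma_{M'}(S)$ for any two assignments $M$ and $M'$.*

*Proof.* Write $\sigma=\sigma_{\rm IC}(S)$. We split the $S$-paths into three classes and bound the weight of each.

**(1) Clean paths.** By Lemma 6, their weight is $\sum_uW_u\le2\sigma$.

**(2) Other paths that have a clean prefix with $T$ arcs.** Let $L$ be their total weight. Each has a clean prefix with $t$ arcs for every $t=1,\dots,T$. The paths that extend a given prefix $\gamma$ ending at $u$ have total weight at most $w(\gamma)a_u$. Summing over $t$ gives

$$TL\le\sum_{u\notin S}W_ua_u.$$

Non-hubs contribute at most $4J\sigma$. For $u\notin S$, deleting the last arc of a clean path shows that

$$W_u\le\frac1{d_u}\sum_{x\sim u}W_x\le\frac{2\sigma}{d_u}.$$

By Lemma 4, hubs therefore contribute at most $2C_0^2J\sigma$. Thus $L=O(J\sigma/T)$.

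**(3) The remaining paths.** Each begins with an *exit*, meaning an $S$-path $\gamma x$ that is not clean, where $\gamma$ is clean and has fewer than $T$ arcs. By Lemma 2(a), the paths that begin with $\gamma x$ have total weight at most $w(\gamma)a_x/d_x\le2w(\gamma)$.

We claim that every $\varphi\ge0$ satisfies

$$\sum_{\text{exits }\gamma x}w(\gamma)\,\varphi(\gamma x)\le\sum_uW_u\sum_{x\sim u}\varphi(x).\tag{4}$$

To see this, let $\mu=\sum_{s\in S}d_s\mathbb P_s$, where $\mathbb P_s$ is the law of the random walk from $s$. For an $S$-path $\gamma$ and a neighbor $x$ of its last node, the walks that begin with $\gamma x$ have measure $w(\gamma)$. So the right side of (4) is the $\mu$-integral of

$$\sum_{t\ge0}\mathbf 1\{(X_0,\dots,X_t)\text{ is clean}\}\,\varphi(X_{t+1}).$$

A walk begins with at most one exit. If it begins with the exit $\gamma x$, this sum equals $\varphi(\gamma x)$. This proves (4).

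Every exit has $\ell(\gamma x)>1/Q$ or $b(\gamma x)>1/4$. Apply (4) with $\varphi=Q\ell$ and use Lemmas 6 and 2(b). The sum of $w(\gamma)$ over exits of the first kind is at most

$$2Q\sum_x\frac1{d_x}\sum_{u\sim x}p_u\le6Q\sigma.$$

Next apply (4) with $\varphi=4b$ and use (2). The sum over exits of the second kind is at most $8\sum_{u,x}p_up_x=8\sigma^2$. By (2), there are no exits of the second kind when $Q\ge4Tk$.

**Choice of parameters.** Adding the three classes, we obtain

$$\sigma_{\rm LT}(S)\le2\sigma+O(J\sigma/T)+12Q\sigma+16\sigma^2,$$

and the last term can be omitted when $Q\ge4Tk$.

Taking $T=\lceil J^{1/3}\rceil$ and $Q=4T^2$ bounds the ratio in (3) by $O(n^{4/9}+\sigma)$.

If $k\le J$, take $T=\lceil\min\{J^{1/3},\sqrt{J/k}\}\rceil$ and $Q=4T(T+k)$. This bounds the ratio by $O(J^{2/3}+\sqrt{Jk})=O(n^{4/9}+n^{1/3}\sqrt k)$. If $k>J$, the ratio is at most $n/k\le n^{1/3}$. This proves (3).

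Finally, the ratio is at most $n/\sigma\le n/k$, and $\min\{n/\sigma,\ n^{4/9}+\sigma\}=O(\sqrt n)$. So the ratio is $O(g(n,k))$, and Lemma 1 transfers this bound to $M$ and $M'$. □

**Corollary 1.** *In an undirected weighted-cascade network, let $S$ be $\alpha$-optimal for one of the two uniform models. Then $S$ is $\Omega(\alpha/g(n,k))$-optimal for every assignment $M$.*

*Proof.* Let $\rho=O(g(n,k))$ bound $\sigma_{\rm LT}/\sigma_{\rm IC}$ on sets of size $k$. If $S$ is $\alpha$-optimal for IC, then $\sigma_M(S)\ge\alpha\,{\rm OPT}_{\rm IC}\ge\alpha\,{\rm OPT}_M/\rho$. If $S$ is $\alpha$-optimal for LT, then $\sigma_M(S)\ge\sigma_{\rm LT}(S)/\rho\ge\alpha\,{\rm OPT}_M/\rho$. □

## V. The Lower Bound

### A. Construction Overview

Let $q$ be a sufficiently large integer, and set

$$(c_0,c_1,\dots,c_8)=(0,6,7,8,10,12,14,15,20),\qquad r_j=q^{c_j},\qquad N=q^{40}.$$

The graph $H_q$ has levels $L_0,\dots,L_8$ with $|L_j|=q^{60}/r_j$.

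- Level $L_j$ is a disjoint union of cliques of size $r_j^2$.
- The edges between $L_j$ and $L_{j+1}$ form disjoint complete bipartite graphs covering both levels. Each has $r_{j+1}$ nodes in $L_j$ and $r_j$ nodes in $L_{j+1}$.

A node of $L_j$ thus has $r_j$ neighbors in each adjacent level, and its degree lies in $[r_j^2,\ r_j^2+2r_j]$. Level $L_0$ consists of $N^{3/2}$ leaves, and $L_8$ is one clique of size $N$. The graph has at most $2N^{3/2}$ nodes.

The exponents were chosen to satisfy

$$3c_{j+1}\le4c_j\quad(1\le j\le7),\qquad 5c_i-\sum_{j<i}c_j\le30\quad(1\le i\le7),\qquad\sum_{j<8}c_j\ge3c_8.\tag{5}$$

The seven values in the middle condition are $30,29,27,29,29,27,18$, and the last sum is $72$.

### B. LT Influence Passes Through

**Lemma 7.** *Every $S\subseteq L_8$ of size $k$ has $\sigma_{\rm LT}(S)=\Omega(N\min\{k,\sqrt N\})$.*

*Proof.* Consider a random walk from a leaf. Its first step enters $L_1$. Suppose it has just entered $L_j$ for the first time, and put $r=r_j$. For each $0\le t<r$, the next $t$ steps go to new nodes of the same clique with probability at least

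$$\Big(\frac{r^2-r}{r^2+2r}\Big)^r\ge e^{-3r/(r-1)}\ge e^{-6}.$$

If $j<8$, the following step enters $L_{j+1}$ with probability at least $1/(2r)$. Summing over $t$, the walk climbs one level without a repeat with probability at least $e^{-6}/2$.

So with probability $\Omega(1)$, the walk climbs to $L_8$ and then visits $r_8=\sqrt N$ nodes there consecutively, all without a repeat. Given this event and the entry node, the other $\sqrt N-1$ nodes form a uniformly random subset of the rest of $L_8$. The walk then meets $S$ with probability at least

$$1-(1-k/N)^{\sqrt N-1}=\Omega(\min\{k/\sqrt N,\ 1\}).$$

Summing over the $N^{3/2}$ leaves proves the lemma. □

### C. IC Influence Is Suppressed

We reveal an IC cascade by repeatedly testing an untested arc from an active node to an inactive node. The order of tests does not affect the final active set. We insert the seeds one at a time, and we exhaust the arcs inside cliques before any other test or insertion.

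An *entry* is a node that becomes active by insertion as a seed or through an arc between levels. The next lemma is proved in Appendix B.

**Lemma 8.** *There is a constant $C_1$ with the following property. If one of the cliques has size $m$ and receives $I$ entries in expectation, then its expected number of active nodes is at most $\min\{C_1m^{1/3}I,\ \sqrt{2mI}\}$.*

Put $\Lambda=\min\{kN^{1/3},\sqrt{kN}\}$.

**Lemma 9.** *Every set $S$ of at most $k$ nodes of $H_q$ has $\sigma_{\rm IC}(S)=O(\Lambda+kN^{1/4})$.*

*Proof.* Replacing the leaves in $S$ by their neighbors lowers the spread by at most $k$. By subadditivity, we may therefore assume that $S\subseteq L_i$ for a single $i\ge1$.

Let $x_j$ and $I_j$ be the expected numbers of active nodes and of entries in $L_j$. Put $y_j=r_jx_j$ for $1\le j\le8$, and $y_0=y_9=0$. An active node of $L_j$ tests at most $r_j$ arcs into each adjacent level. An active leaf tests none, because its neighbor is already active. Together with Lemma 8, this gives, for $1\le j\le8$,

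$$I_j\le k\,\mathbf 1\{j=i\}+\frac{y_{j-1}+y_{j+1}}{r_j^2},\qquad y_j\le C_1r_j^{5/3}I_j.\tag{6}$$

Let $\eta_j=C_1r_j^{-1/3}$, which is at most $1/4$ for large $q$. For $j\ne i$, (6) gives $y_j\le\eta_j(y_{j-1}+y_{j+1})$. Induction from the two ends towards $i$ yields

$$y_j\le2\eta_jy_{j+1}\quad(1\le j<i),\qquad y_j\le2\eta_jy_{j-1}\quad(i<j\le8).\tag{7}$$

**(1) The seeded level.** By (7), $y_{i-1}+y_{i+1}\le y_i$. Then (6) gives $I_i\le k+\eta_iI_i$, so $I_i\le2k$. If $i=8$, Lemma 8 gives $x_8=O(\Lambda)$. If $i\le7$, it gives $x_i=O(kq^{2c_i/3})=O(kq^{10})$, and $q^{10}=N^{1/4}$.

**(2) The other clique levels.** For $j>i$, we have $x_j=y_j/r_j\le y_i/r_i=x_i$. For $1\le j<i$, (7) and the first condition in (5) give

$$x_j\le2C_1r_j^{-4/3}r_{j+1}\,x_{j+1}\le2C_1x_{j+1}.$$

Hence $x_j=O(x_i)$ for all $j\ge1$.

**(3) The leaves.** By (7),

$$x_0\le y_1=O\big(x_i\,q^{\,c_i-\frac13\sum_{j<i}c_j}\big).$$

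If $i=8$, the last condition in (5) makes this $O(x_8)$. If $i\le7$, substitute $x_i=O(kq^{2c_i/3})$. The middle condition in (5) then makes it $O(kq^{10})$. □

### D. Tightness

Given a large $n$, choose the largest $q$ with $4q^{60}\le n$. Then $N=\Theta(n^{2/3})$, and $H_q$ has at most $n/2$ nodes. We pad each network below to $n$ nodes with isolated nodes.

For $k\le n^{1/3}$ we have $k=O(\sqrt N)$, and so $kN^{1/4}=O(\Lambda)$. In this range, Lemmas 7 and 9 show that the padded graph satisfies

$${\rm OPT}_{\rm LT}=\Omega(kN),\qquad{\rm OPT}_{\rm IC}\le C_2\Lambda\tag{8}$$

for a constant $C_2\ge1$. Moreover,

$$kN/\Lambda=\max\{N^{2/3},\sqrt{kN}\}=\Theta(g(n,k)).\tag{9}$$

**Theorem 2.** (Spread gap). *For all $1\le k\le n$, there are an undirected weighted-cascade network on $n$ nodes, with a single layer, and a set $S$ of $k$ seeds such that $\sigma_{\rm LT}(S)=\Omega(g(n,k))\,\sigma_{\rm IC}(S)$.*

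*Proof.* If $n$ is bounded or $k>n/2$, then $g(n,k)=O(1)$ and there is nothing to prove. For $k\le n^{1/3}$, use (8) and (9).

Otherwise, take $\lfloor n^{1/3}\rfloor$ seeds in $L_8$ and place the rest on isolated nodes. The LT spread is $\Omega(n)$, and the IC spread is $O(\sqrt n+k)$. Their ratio is $\Omega(\min\{\sqrt n,n/k\})$. □

Lemma 9 holds for every placement of the seeds, so the gap also affects seed selection.

**Theorem 3.** (Selection gap). *Fix $\epsilon\in(0,1)$, let $n$ be sufficiently large, and let $1\le k\le n^{1/3}$. For each statement below, there are an undirected weighted-cascade network on $n$ nodes, an assignment $M$ with one IC layer and one LT layer, and a set $S$ of $k$ seeds for which it holds. The constants in (a) and (c) depend on $\epsilon$.*

*(a) $S$ is $(1-\epsilon)$-optimal for uniform IC, and ${\rm OPT}_M/\sigma_M(S)=\Omega(g(n,k))$.*

*(b) $S$ is the unique optimum for uniform IC, and ${\rm OPT}_M/\sigma_M(S)=\Omega(n^{4/9})$.*

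*(c) $S$ is $(1-\epsilon)$-optimal for uniform LT, and ${\rm OPT}_M/\sigma_M(S)=\Omega(g(n,k))$.*

*Proof.* In each case the LT layer is $H_q$, and no interlayer edges are needed. Thus ${\rm OPT}_M=\Omega(kN)$.

For (a) and (b), the IC layer contains $k$ disjoint stars with $z$ nodes each, and $S$ is the set of their centers. A leaf has degree one, so $S$ has spread $kz$ in every model. Both choices of $z$ below satisfy $kz=O(n^{5/9})$, so the stars fit.

(a) Take $z=\lceil C_2\Lambda/(\epsilon k)\rceil$. By (8), the IC optimum of the whole network is at most $kz+C_2\Lambda\le(1+\epsilon)kz$. So $S$ is $(1-\epsilon)$-optimal for IC. Since $\sigma_M(S)=O(\Lambda/\epsilon)$, the claim follows from (9).

(b) Take $z=\lfloor C_2N^{1/3}\rfloor+1$. By (8) with budget one, every node outside the stars has IC spread less than $z$. A star leaf has spread $2<z$. By subadditivity, $S$ is the unique IC optimum. The ratio is $\Omega(N/z)=\Omega(n^{4/9})$.

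(c) Let the IC layer contain $h=\lceil1/\epsilon\rceil$ further copies of $H_q$, now with the largest $q$ such that $4(h+1)q^{60}\le n$. Equations (8) and (9) still hold for each copy, with constants depending on $\epsilon$.

Take an optimal set for uniform LT. One of the $h+1$ copies contributes at most an $\epsilon$ fraction of its spread. By symmetry, we may assume that this copy is the LT layer. Move its seeds to unused nodes of the IC layer, and call the result $S$. Then $S$ is $(1-\epsilon)$-optimal for uniform LT, while $\sigma_M(S)=O(h\Lambda)$. The claim follows from (9). □

## VI. Conclusion

On undirected weighted-cascade networks, the layer models can change the spread of $k$ seeds by a factor of order exactly $g(n,k)$. For $k\le n^{1/3}$, this is also the largest advantage that a hybrid-aware algorithm can have over seeds that are nearly optimal for a uniform model. The examples are asymptotic and do not predict the gap on particular datasets.

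Three cases remain open:

- the loss of exactly optimal IC seeds for $k>n^{2/9}$;
- the loss of nearly optimal seeds for $k>n^{1/3}$;
- networks whose interlayer probabilities are not normalized by degree, which Theorem 1 does not cover.

## References

[1] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003, pp. 137–146.

[2] X. Chang, R. Liu, and Q. Liu, "Theoretical and learning-based approaches for influence maximization in multilayer social networks," 2025. [Online]. Available: https://github.com/ZJU-DAILY/MLIM

[3] W. Chen, Y. Yuan, and L. Zhang, "Scalable influence maximization in social networks under the linear threshold model," in *Proc. ICDM*, 2010, pp. 88–97.

[4] A. Goyal, W. Lu, and L. V. S. Lakshmanan, "SIMPATH: An efficient algorithm for influence maximization under the linear threshold model," in *Proc. ICDM*, 2011.

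[5] G. Schoenebeck and B. Tao, "Influence maximization on undirected graphs: Toward closing the $(1-1/e)$ gap," *ACM Transactions on Economics and Computation*, vol. 8, no. 4, 2020.

[6] G. Schoenebeck, B. Tao, and F.-Y. Yu, "Limitations of greed: Influence maximization in undirected networks re-visited," *arXiv:2002.11679*, 2020.

[7] A. Kuhnle, M. A. Alim, X. Li, H. Zhang, and M. T. Thai, "Multiplex influence maximization in online social networks with heterogeneous diffusion models," *IEEE Transactions on Computational Social Systems*, vol. 5, no. 2, pp. 418–429, 2018.

[8] X. He and D. Kempe, "Robust influence maximization," in *Proc. KDD*, 2016.

[9] A. Nachmias and Y. Peres, "The critical random graph, with martingales," *Israel Journal of Mathematics*, vol. 176, pp. 29–41, 2010.

[10] I. Benjamini and B. Morris, "The birthday problem and Markov chain Monte Carlo," arXiv preprint, 2007.

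[11] G. F. Lawler, *Intersections of Random Walks*. Birkhäuser, 1991.

## Appendix

### A. Proof of Lemma 3

*Proof.* Restrict to the component of $u$, and assume $m=|B|\ge1$. Record the walk only at its visits to $B$. The result is a Markov chain on $B$, and reversing excursions shows that it is reversible with stationary distribution $\pi_v\propto d_v$. We have $\pi_v\le2/m$ and $\sum_v\pi_v^2\ge1/m$. A repeated state of this chain is a repeated node of the walk.

**Step 1: A stationary chain repeats quickly.** Let $r=\lceil2\sqrt m\rceil$. Run two independent $r$-step chains from $v$, and join them at $v$ into a sequence of $2r+1$ states. Let $\kappa_v$ be the probability that this sequence contains a repeat.

Now take independent stationary chains $Y_1,\dots,Y_r$ and $Y'_1,\dots,Y'_r$. Let $E_{ij}$ be the event that $(i,j)$ is the only pair with $Y_i=Y'_j$.

Condition on $Y_i=Y'_j=v$. By reversibility, the forward and backward parts of the two chains are four independent chains from $v$. Any second meeting creates a repeat in one of the four sequences obtained by joining a part of $Y$ to a part of $Y'$. Hence

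$$\Pr[E_{ij}]\ge\sum_v\pi_v^2(1-4\kappa_v).$$

The $r^2$ events $E_{ij}$ are disjoint, so

$$\sum_v\pi_v^2(1-4\kappa_v)\le\frac1{4m}\le\frac14\sum_v\pi_v^2.$$

It follows that $\sum_v\pi_v^2\kappa_v\ge3/(16m)$, and therefore $\sum_v\pi_v\kappa_v\ge3/32$. By reversibility, the last sum is the probability that a stationary chain repeats a state within $2r$ steps.

**Step 2: Arbitrary starting nodes.** Call $v\in B$ *good* if the chain from $v$ repeats a state within $2r$ steps with probability at least $1/32$. By Step 1, the set $B'$ of good nodes has $\pi(B')\ge1/16$. Thus $|B'|\ge m/32$.

Follow the walk from $u$. At each visit to $B'$ that lies outside the current block, start a new block of $2r+1$ visits to $B$. Given the past, each block contains a repeat with probability at least $1/32$. The expected number of blocks up to and including the first such block is at most $32$. Therefore

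$$\mathbb E|R(u)\cap B'|\le32(2r+1)\le224\sqrt m.$$

Apply the same argument to $B\setminus B'$, which has at most $31m/32$ nodes, and continue. Summing the geometric series proves the lemma with $C_0=224/(1-\sqrt{31/32})$. □

### B. Proof of Lemma 8

*Proof.* Let $Z$ be the final number of active nodes in the clique. Each test inside the clique succeeds with probability at most $1/m$. An edge is tested at most once, and only if it has an active endpoint. So there are at most $Z(m-1)-\binom Z2$ such tests.

Every active node that is not an entry comes from a successful test inside the clique. Hence

$$m(\mathbb EZ-I)\le\mathbb E\Big[Z(m-1)-\binom Z2\Big].$$

Rearranging gives

$$\mathbb EZ^2\le2mI,\tag{10}$$

and so $\mathbb EZ\le\sqrt{2mI}$.

For the other bound, let $Z_0$ be the number of nodes reached from one node in a complete digraph on $m$ nodes with arc probability $1/m$. The argument for (10) gives $\mathbb EZ_0^2\le2m$.

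The distribution ${\rm Bin}(m-1,1/m)$ is stochastically dominated by ${\rm Poisson}(1)$, because $-(m-1)\ln(1-1/m)\le1$ for $m\ge2$. So $Z_0$ is dominated by the total size of a ${\rm Poisson}(1)$ branching process. That size equals $t$ with probability $e^{-t}t^{t-1}/t!=O(t^{-3/2})$. Consequently $\Pr[Z_0\ge t]=O(t^{-1/2})$, and

$$\mathbb EZ_0\le\mathbb E\min\{Z_0,m^{2/3}\}+\frac{\mathbb EZ_0^2}{m^{2/3}}\le C_1m^{1/3}.$$

When an entry occurs, all arcs inside the clique from earlier active nodes to inactive nodes have been tested. The arcs among the entry and the inactive nodes are untested. Given the past, the number of nodes that this entry activates inside the clique, including itself, is therefore dominated by $Z_0$. Summing over the entries gives $\mathbb EZ\le C_1m^{1/3}I$. □
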